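# Constant-gap formulations for metric multi-period location–distribution problems with modular capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study facility location over an arbitrary number of periods in a fixed metric. Capacity is leased in modules of a single size, in any quantity, at prices that depend arbitrarily on the site and on the leasing interval. If each customer fits in one module, we show that the linear programming (LP) relaxation is within an absolute constant factor of the optimum, and we give a randomized polynomial-time algorithm with this guarantee. Without capacities, the algorithm is deterministic and the factor is 18. We extend the result to a multi-period version of the two-echelon location–distribution problem of Gendron and Semet, on complete metric networks where each trip costs its length and capacities do not decrease upstream. Their rule of one depot per satellite is enforced when the depots are uncapacitated. We also show that the gap is unbounded if the module size may depend on the site.

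*Keywords:* Multi-period facility location; Location–distribution; Modular capacities; Integrality gap; Approximation algorithms

## 1. Introduction

This paper deals with the planning, over many periods, of the delivery system described by Gendron and Semet [1]. Parcels leave fixed hubs on medium-size trucks, change to small trucks at depots, and are sorted at satellites before they reach the customers. Trucks are paid per trip and filled by volume, while sorting is paid per batch of parcels. The model in [1] covers a single day, and its authors leave the extension to a longer horizon open.

Satellites can be chosen afresh every day, but depots call for commitments. We therefore assume that depot capacity is *leased*. A lease provides one module of capacity at one site during an interval of periods, and its price is arbitrary. This covers time-dependent costs for installing, operating and removing modules, as well as discounts for long contracts. With one period and infinite modules, a lease is the depot fixed cost of [1]. Without satellites and trucks, we obtain the classical multi-period facility location problem with modular capacities.

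We ask whether these problems have compact relaxations whose quality does not deteriorate as the horizon grows. We prove that they do, provided that distances form a fixed metric, all modules have the same size and are available in any number, and each customer fits in one module:

- For multi-period facility location, the standard LP relaxation can be rounded in polynomial time at a constant loss (Theorem 9). The loss is at most 18 without capacities (Theorem 4).
- The same holds for a path-based formulation of the two-echelon problem, if all connections are available, each trip costs its length and capacities do not decrease upstream (Theorem 11). With finite modules, a satellite may be supplied by several depots. With infinite modules, as in [1], each satellite uses a single depot per period.

The constants do not depend on the horizon, the prices, the demands or the metric. Apart from the factor 18 they are large, of the order of $10^4$ and $10^6$ respectively, and we have not optimized them.

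The difficulty is that a lease is paid once and reused, by different customers in each period. Rounding the periods separately pays for a long lease many times. Sampling the leases independently leaves some periods short of capacity, unless the sampling rate grows with the horizon. Our central result, Theorem 7, rounds one fractional matching per period using a single set of leases.

Multi-period location has a long history, both without capacities [2,3] and with modular capacities [4,5]. That literature, like the later work on the two-echelon problem [6], assesses relaxations by dominance and by experiment. For a single period, constant guarantees are known for metric facility location [7,8], for soft capacities [9] and for hierarchical variants [10]. The closest multi-period results concern uncapacitated facility leasing [11], for which Nagarajan and Williamson [12] obtain the factor 3. Their algorithm buys time-shifted copies of each chosen lease, and so relies on prices that do not depend on the starting date. If uncapacitated facilities never close, the intervals are nested and results on priorities apply [13]. The dynamic model of [14] is different, since it charges for reassigning customers. We know of no earlier constant guarantee for arbitrary interval prices, even without capacities.

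Several of our tools are borrowed. Filtering and clustering come from [7,15], and dual ascent with reverse deletion is standard for covering by intervals [16,17]. Sampling followed by repair comes from the construction of $\varepsilon$-nets [18,19]. Chaining siblings to reduce the degree of a tree is used, for example, in [20].

Section 2 fixes the notation and Section 3 states the formulations. Section 4 treats the uncapacitated problem, Section 5 adds modular capacities, and Section 6 adds the second echelon. Section 7 summarizes the bounds and examines the assumptions, and Section 8 lists open questions.

## 2. Notation and definitions

Periods are consecutive integers $t$. We use the following sets:

- $D$, $S$: potential depots and potential satellites;
- $L_t$: customers of period $t$. These sets are disjoint, their union is $L$, and $t_l$ is the period of customer $l$;
- $\Lambda$: leases. Lease $q$ has a depot, an interval of periods $I_q$ and a price $f_q\ge0$ per module. It is *active* in the periods of $I_q$.

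Demands and capacities are positive:

- $n_l$, $v_l$: number of units and volume ordered by customer $l$;
- $Q$: number of units in a batch;
- $R$, $P$: volumes of a small and of a medium-size truck;
- $C$: volume that a module handles per period. We allow $C=\infty$, in which case constraints involving $C$ are dropped.

Operating costs are nonnegative:

- $g_{jt}$: cost of a batch at satellite $j$ in period $t$;
- $d_i$, $e_{ij}$, $c_{jl}$: cost of one trip from a hub to depot $i$, from $i$ to satellite $j$, and from $j$ to customer $l$.

We refer to three assumptions.

**(A1)** All nodes lie in a metric space with distance $\delta$, the same in every period, and all connections are available. Distinct nodes may be at distance zero.

**(A2)** All modules have capacity $C$, any number of modules may be taken under a lease, and $v_l\le C$ for all $l$.

**(A3)** We have $c_{jl}=\delta(j,l)$ and $e_{ij}=\delta(i,j)$, and $d_i$ is the distance from $i$ to its closest hub. Moreover, $v_l\le R\le P\le C$ for all $l$.

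The distance to a lease means the distance to its depot. For $y\in\mathbb R_+^\Lambda$ and $B\subseteq\Lambda$, we write $f\cdot y=\sum_qf_qy_q$ and $y(B)=\sum_{q\in B}y_q$. The sum of $y_q$ over the leases of depot $i$ that are active in period $t$ is $y(i,t)$. As in [1], $Z(M)$ is the optimal value of model $M$ and $LP(M)$ is its LP relaxation.

**Definition 1.** Model $M$ *admits an $\alpha$-rounding* if an algorithm running in expected polynomial time always returns a feasible solution to $M$, of expected cost at most $\alpha Z(LP(M))$.

Such an algorithm is an $\alpha$-approximation, and it shows that $Z(M)\le\alpha Z(LP(M))$.

**Definition 2.** For a point $x$, a radius $r\ge0$ and a period $t$, let
$$B(x,r,t)=\{q\in\Lambda:\ \delta(x,q)\le r,\ t\in I_q\}.$$
A *request* $k$ is a triple $(x_k,r_k,t_k)$, and $B_k=B(x_k,r_k,t_k)$.

## 3. Multi-period formulations

Let the binary variable $X_{ijl}$ indicate that customer $l$ is served through depot $i$ and satellite $j$. The other variables are nonnegative integers: $Y_q$ counts the modules taken under lease $q$, while $U_{jt}$, $T_{it}$ and $H_{ijt}$ count the batches, medium-size trucks and small trucks of period $t$. The path-based model $M_{\rm dyn}$ is

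$$\min\ f\cdot Y+\sum_{j,t}g_{jt}U_{jt}+\sum_{i,t}d_iT_{it}+\sum_{i,j,t}e_{ij}H_{ijt}+\sum_{i,j,l}c_{jl}X_{ijl},\tag{1}$$

$$\sum_{i,j}X_{ijl}=1,\qquad\forall l,\tag{2}$$

$$\sum_{l\in L_t}\sum_in_lX_{ijl}\le QU_{jt},\qquad \sum_{l\in L_t}v_lX_{ijl}\le RH_{ijt},\qquad\forall i,j,t,\tag{3}$$

$$\sum_{l\in L_t}\sum_jv_lX_{ijl}\le\min\{PT_{it},\ C\,Y(i,t)\},\qquad\forall i,t,\tag{4}$$

$$\sum_{i'}X_{i'jl}\le U_{jt},\qquad X_{ijl}\le H_{ijt},\qquad\forall i,j,t,\ \forall l\in L_t,\tag{5}$$

$$\sum_jX_{ijl}\le\min\{T_{it},\ Y(i,t)\},\qquad\forall i,t,\ \forall l\in L_t.\tag{6}$$

Constraints (2) select one path per customer, and (3)–(4) are capacity constraints. The forcing constraints (5)–(6) require at least one unit of every resource on a path in use.

The *single-assignment rule* says that, in each period, a satellite is supplied by at most one depot. With this rule, one period and $C=\infty$, we recover the problem of [1] on a complete network.

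Forcing constraints on the trucks are needed for a bounded gap. Take one depot located at a hub, and one satellite and one customer located together at distance 1 from it. Let leases and batches be free. The optimum is 1, but without (5) the LP value is $v_l/R$. All the relaxations studied in [1], including the simple plant location reformulation, have value $v_l/R$ on this instance.

We also consider the single-echelon model $M_{\rm loc}$. Here customer $l$ is served directly from a depot and has an arbitrary weight $w_l\ge0$, which may include a discount factor:

$$\min\ f\cdot Y+\sum_{i,l}w_l\,\delta(i,l)X_{il},\tag{7}$$

$$\sum_iX_{il}=1\quad\forall l,\qquad X_{il}\le Y(i,t_l)\quad\forall i,l,\qquad\sum_{l\in L_t}v_lX_{il}\le C\,Y(i,t)\quad\forall i,t,\tag{8}$$

with $X$ binary and $Y$ nonnegative and integer.

## 4. Rounding without capacities

Clustering in a metric treats small radii first, whereas covering by intervals proceeds in chronological order. The next proof combines the two orders. Its main device is that a lease chosen at a larger scale is given a slightly smaller reach.

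**Proposition 3.** *Assume (A1). Consider finitely many requests and a vector $y\ge0$ with $y(B_k)\ge1$ for every request $k$. In polynomial time, one can find a set $F$ of leases, of total price at most $4f\cdot y$, that meets $B(x_k,14r_k,t_k)$ for every $k$.*

**Proof.** Round $r_k$ up to $\rho_k\in\{0\}\cup\{2^s:s\in\mathbb Z\}$, so that $\rho_k\le2r_k$. We maintain numbers $\pi_k\ge0$, initially zero, such that
$$\sum_{k:\,q\in B_k}\pi_k\le f_q,\qquad\forall q\in\Lambda.$$
A lease is *tight* if equality holds. Since $y(B_k)\ge1$, we always have $\sum_k\pi_k\le f\cdot y$.

There is one phase for each value $\rho$ of the rounded radii, in increasing order. Phase $\rho$ designates some leases as *finalists* and gives them the label $\rho(q)=\rho$. A finalist $q$ *guards* request $k$ if
$$\rho(q)\le\rho_k,\qquad t_k\in I_q,\qquad\delta(x_k,q)\le7\rho_k-2\rho(q).\tag{9}$$
Phase $\rho$ has two steps.

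1. Scan, by nondecreasing period, the requests with $\rho_k=\rho$ that no finalist of an earlier phase guards. If a lease already selected in this phase lies in $B(x_k,3\rho,t_k)$, attach $k$ to it. Otherwise raise $\pi_k$, possibly by zero, until some lease of $B_k$ is tight. Select that lease and attach $k$ to it.
2. Examine the selected leases in reverse order of selection. Make $q$ a finalist if some request $k$ attached to $q$ does not yet have a finalist of this phase in $B(x_k,5\rho,t_k)$.

After step 2, every scanned request is guarded. Once all phases are over, let the *guardian* of a request be a finalist of smallest label that guards it.

Now start with $F=\emptyset$ and examine the finalists by nonincreasing label. Add $q$ to $F$ if it is the guardian of a request $k$ for which $B(x_k,7\rho_k,t_k)$ does not yet meet $F$. Call one such $k$ the *witness* of $q$. At the end, $F$ meets $B(x_k,14r_k,t_k)$ for every $k$.

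All leases in $F$ are tight, so their total price is $\sum_h\pi_h|F\cap B_h|$. It remains to show that $|F\cap B_h|\le4$ when $\pi_h>0$.

Such a request $h$ was scanned. Hence every finalist in $B_h$ has label at least $\rho_h$, since one with a smaller label would guard $h$. Any two leases of $B_h$ are within $2\rho_h$ of each other, and both are active in period $t_h$.

(1) *At most two finalists in $B_h$ have the same label $\rho$.*

Suppose that $q_1,q_2,q_3$ are three of them, selected in this order by requests of periods $t_1\le t_2\le t_3$. The request that selected $q_2$ is within $\rho+2\rho_h\le3\rho$ of $q_1$, so $t_2\notin I_{q_1}$. As $t_1\in I_{q_1}$, period $t_2$ comes after the end of $I_{q_1}$, and so $t_2>t_h$. In the same way, $t_3$ comes after the end of $I_{q_2}$.

A request attached to $q_2$ has its period in $I_{q_2}$ and not before $t_2$. This period therefore lies in $[t_h,t_3]\subseteq I_{q_3}$. The request is also within $3\rho+2\rho_h\le5\rho$ of $q_3$. Step 2 would thus not have made $q_2$ a finalist.

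(2) *At most two labels occur in $F\cap B_h$.*

Let $q,q'\in F\cap B_h$ have witnesses $k,k'$, with $\rho(q)<\rho(q')$. Then $\rho(q')\ge2\rho(q)$ and $\rho(q)\ge\rho_h$, so (9) gives
$$\delta(x_k,q')\le7\rho_k-2\rho(q)+2\rho_h\le7\rho_k,$$
$$\delta(x_{k'},q)\le7\rho_{k'}-2\rho(q')+2\rho_h\le7\rho_{k'}-2\rho(q).$$
Lease $q'$ was already in $F$ when $q$ was added, so the first inequality implies $t_k\notin I_{q'}$. Lease $q$ does not guard $k'$, because its label is smaller than that of the guardian. The second inequality therefore implies $t_{k'}\notin I_q$.

Both intervals contain $t_h$, while $t_k\in I_q\setminus I_{q'}$ and $t_{k'}\in I_{q'}\setminus I_q$. Thus $t_k$ and $t_{k'}$ lie strictly on opposite sides of $t_h$. Three periods cannot do so pairwise. $\square$

**Theorem 4.** *Under (A1), if $C=\infty$, then $M_{\rm loc}$ admits a deterministic 18-rounding.*

**Proof.** Let $(X,Y)$ solve $LP(M_{\rm loc})$, and put $r_l=\frac97\sum_i\delta(i,l)X_{il}$. By Markov's inequality and (8), $Y(B(l,r_l,t_l))\ge\frac29$. Apply Proposition 3 with $y=\frac92Y$. The leases cost at most $18f\cdot Y$, and customer $l$ is served within $14r_l=18\sum_i\delta(i,l)X_{il}$. $\square$

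## 5. Rounding with modular capacities

With finite modules, one nearby lease is no longer enough. We first show that the *number* of modules near each request can be preserved.

**Proposition 5.** *Under the hypotheses of Proposition 3, a randomized polynomial-time algorithm finds $z\in\mathbb Z_+^\Lambda$ such that $\mathbb E[f\cdot z]\le67f\cdot y$ and, for every outcome,*
$$z\big(B(x_k,14r_k,t_k)\big)\ge y(B_k),\qquad\forall k.$$

**Proof.** Independently for each $q$, round $12y_q$ up or down to an integer $z^0_q$ with mean $12y_q$. For $m=1,2,4,\dots$, let class $m$ consist of the requests with $m\le y(B_k)<2m$. We repair each class separately.

For $k$ in class $m$ and $q\in B_k$, let $B_k^-(q)$ be the set of leases of $B_k$ that start no later than $q$. Let $B_k^+(q)$ be the set of those that end no earlier than $q$. Call $q$ *inner* for $k$ if both sets have $y$-value at least $m/3$.

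The leases $q$ with $y(B_k^-(q))<m/3$ have total value less than $m/3$, since they all belong to $B_k^-(q^*)$, where $q^*$ is the one that starts last. The same holds for $B_k^+$. Hence the inner leases of $k$ have total value at least $m/3$.

For each lease $q$ that is inner for some request of the class, let $h(q)$ be such a request of smallest radius. Call $q$ *exposed* if $z^0(B^-_{h(q)}(q))<2m$ or $z^0(B^+_{h(q)}(q))<2m$. Both sums have mean at least $4m$. By Chernoff's bound, $q$ is exposed with probability at most $2e^{-m/2}$.

Suppose that $k$ has an inner lease $q$ that is not exposed, and let $h=h(q)$. Both $t_k$ and $t_h$ belong to $I_q$. If $t_k\le t_h$, all leases of $B_h^-(q)$ are active in period $t_k$. Otherwise, all leases of $B_h^+(q)$ are. These leases are within $r_k+2r_h\le3r_k$ of $x_k$, so $z^0$ already provides $2m>y(B_k)$ modules for $k$.

For the other requests of the class, all inner leases are exposed. Proposition 3 applies to them with the vector equal to $3y/m$ on the exposed leases and zero elsewhere. We take $2m$ modules under each lease that it returns, at an expected price of at most
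$$2m\cdot4\cdot\frac3m\cdot2e^{-m/2}f\cdot y=48e^{-m/2}f\cdot y.$$
Finally, $12+48\sum_{s\ge0}e^{-2^s/2}<67$. $\square$

This does not yet give a feasible assignment, because many requests may count the same modules. In a general metric, that overlap is unbounded. We will use Proposition 5 only at radii where the number of nearby requests grows slowly. Where it grows quickly, requests will share a random sample along the following tree.

**Proposition 6.** *Every finite metric space with distance $\delta'$ has a spanning tree of maximum degree at most 3, computable in polynomial time, in which any two points $k,h$ are joined by a path whose edges have length at most $2\delta'(k,h)$.*

**Proof.** Root a minimum spanning tree. Its path from $k$ to $h$ has edges of length at most $\delta'(k,h)$. For each vertex $u$, list the children $u_1,u_2,\dots$ by nondecreasing distance from $u$. For $a\ge2$, replace the edge $uu_a$ by $u_{a-1}u_a$. The new tree has maximum degree at most 3, and every edge of the path $u,u_1,\dots,u_a$ has length at most $2\delta'(u,u_a)$. $\square$

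**Theorem 7.** *Assume (A1). Consider finitely many requests, a vector $y\ge0$ and, for each request $k$, a probability distribution $(\xi_{kq})_q$ supported on $B_k$. Suppose that*
$$\sum_{k:\,t_k=t}\xi_{kq}\le y_q,\qquad\forall q,t.\tag{10}$$
*In expected polynomial time, one can lease modules of expected total price at most $170f\cdot y$ and give each request a module active in its period, so that no two requests of the same period share a module. The expected distance from $x_k$ to the module of $k$ is at most $2304\,r_k$.*

**Proof.** By decreasing $y$, we may assume that no $y_q$ exceeds the number of requests. We lease two separate stocks of modules, a reserve and a sample.

(1) *The reserve.*

For $r\ge r_k$, define
$$\Gamma_k(r)=\{h:\ t_h=t_k,\ r_h\le r,\ \delta(x_k,x_h)\le r\},\qquad\nu_k(r)=|\Gamma_k(r)|\ge1.$$
By (10), $y(B(x_k,2r,t_k))\ge\nu_k(r)$. Let $s_k$ be the smallest integer $s\ge0$ such that $\nu_k(56^{s+1}r_k)\le2\nu_k(56^sr_k)$, and put $\rho_k=56^{s_k}r_k$. Then
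$$\nu_k(56^sr_k)\ge2^s,\qquad0\le s\le s_k.\tag{11}$$

Apply Proposition 5 to the requests $(x_k,2\rho_k,t_k)$ of all periods, and double the result. The expected price is at most $134f\cdot y$. Each request $k$ now has at least $2\nu_k(\rho_k)\ge\nu_k(56\rho_k)$ active modules within distance $28\rho_k$.

In each period, scan the requests by nondecreasing $\rho_k$, and let $k$ reserve a free active module within $28\rho_k$. Such a module exists. Indeed, an earlier request holding one of these modules belongs to $\Gamma_k(56\rho_k)\setminus\{k\}$, and there are only $\nu_k(56\rho_k)-1$ such requests.

(2) *The sample.*

Independently for each lease $q$, draw a Poisson number of tokens with mean $18y_q$, and lease two modules per token. The expected price is $36f\cdot y$.

From now on, fix a period $t$. Independently for each token of each lease $q$, hand the token to at most one request of this period, choosing $k$ with probability $\xi_{kq}/y_q$. This is possible by (10). By Poisson splitting, the numbers of tokens received by the requests are independent Poisson variables with mean 18.

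A request is *bad* if it receives no token, and *good* otherwise. Thus requests are bad independently, with probability $e^{-18}$. A good request $k$ keeps the two modules of one token. They are active and within $r_k$ of $x_k$.

(3) *Sharing the sample.*

On the requests of period $t$, define the metric $\delta'(k,h)=r_k+\delta(x_k,x_h)+r_h$ for $k\ne h$, and take the tree of Proposition 6. The *balance* of a set of requests is its number of good requests minus its number of bad ones. A set is *deficient* if its balance is negative.

Initially each request forms its own *pool*, and each good request uses one of its two modules. While some tree edge joins a deficient pool to another pool, choose a shortest such edge and merge the two pools. Then give the unused modules of the new pool to its unserved requests, as far as possible. Assignments are never revised.

Every pool is connected in the tree. Its balance is at most 1, because each merge adds a negative balance to a balance of at most 1. In a pool that is not deficient, all requests are served.

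Each request finally takes the nearer of its reserved module and its sample module, if it has one.

(4) *The distance.*

Let $\mu_k$ be the largest size of a connected set of the tree that contains $k$ and has balance at most 1. Let $s$ be the smallest integer with $2^s>\mu_k$. We claim that $k$ is served within $6\cdot112^sr_k$.

If $s>s_k$, the reserved module is close enough, since it lies within $28\cdot56^{s-1}r_k$.

If $s\le s_k$, put $\theta=6\cdot56^sr_k$, and consider the forest of tree edges of length at most $\theta$. Every $h\in\Gamma_k(56^sr_k)$ satisfies $\delta'(k,h)\le\theta/2$. By Proposition 6 and (11), the component of $k$ in this forest has at least $2^s$ requests.

Consider the pool of $k$ just before the first merge along an edge longer than $\theta$, or at the end if there is no such merge. This pool is connected in the forest and has at most $\mu_k<2^s$ requests. An edge of length at most $\theta$ therefore leaves it. The pool cannot be deficient, since that edge would then be available for a merge. Hence $k$ already has a module brought by some request $h$ of the pool. Its distance is at most $r_k$ if $h=k$, and at most $\delta'(k,h)\le2^s\theta$ otherwise. This proves the claim.

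Since $112\le2^7$ and $2^s\le2\mu_k$, the distance is at most $768\mu_k^7r_k$.

A connected set of $m$ vertices containing $k$ is traced by a closed walk of length $2(m-1)$ from $k$, so there are at most $9^{m-1}$ such sets. If its balance is at most 1, it contains at least $(m-1)/2$ bad requests. Therefore
$$\Pr[\mu_k=m]\le9^{m-1}\,2^m\,e^{-9(m-1)}\le2\cdot2^{-8(m-1)}.$$
Using $m\le2^{m-1}$, we get $\mathbb E[\mu_k^7]\le1+2\sum_{m\ge2}2^{-(m-1)}=3$. The expected distance is thus at most $2304\,r_k$. $\square$

In Theorem 7, each request occupies a whole module. To handle smaller volumes, define a *shipment* $\tau$ as a request $(x_\tau,r_\tau,t_\tau)$ together with a volume $0<v_\tau\le C$ and a probability distribution $(\chi_{i\tau})_i$ on the depots within $r_\tau$ of $x_\tau$. Part (c) below is needed only in Section 6.

**Proposition 8.** *Assume (A1) and (A2). Consider finitely many shipments, a vector $y\ge0$ and numbers $0\le m_{it}\le y(i,t)$ such that*
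$$\chi_{i\tau}\le m_{it_\tau}\quad\forall i,\tau,\qquad\sum_{\tau:\,t_\tau=t}v_\tau\chi_{i\tau}\le Cm_{it}\quad\forall i,t.\tag{12}$$
*In expected polynomial time, one can find $z\in\mathbb Z_+^\Lambda$ and a depot $i(\tau)$ for each shipment, so that a depot $i$ used in period $t$ has $z(i,t)\ge1$ and handles a volume of at most $Cz(i,t)$. Moreover:*

(a) $\mathbb E[f\cdot z]\le680f\cdot y$;

(b) $\mathbb E[\delta(x_\tau,i(\tau))]\le7000\,r_\tau$ *for every* $\tau$;

(c) *if $d\ge0$ and $|d_i-d_{i'}|\le\delta(i,i')$ for all depots $i,i'$, then*
$$\mathbb E\Big[\sum_t\ \sum_{i\text{ used in }t}d_i\Big]\le2\sum_{i,t}d_im_{it}+7000\sum_\tau r_\tau.$$

**Proof.** In each period, scan the shipments by nondecreasing radius. A shipment becomes a *leader* if the support of its distribution is disjoint from the supports of all earlier leaders. Otherwise, it joins an earlier leader whose support it meets. Each shipment $\tau$ is then within $2r_\tau$ of its leader.

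List the shipments of each leader in scanning order, starting with the leader itself. Cut the list into consecutive *lots*, closing a lot as soon as its volume reaches $C$. Every lot fits in two modules, and every lot but the last has volume at least $C$. If $C=\infty$, there is one lot per leader.

Turn each lot $k$ into a request located at its leader, with radius $r_k=3r_\tau$, where $\tau$ is the first shipment of the lot. For the first lot of a list, let $(\xi_{ki})_i$ be the distribution of the leader. For a later lot, let it be the volume-weighted average of the distributions in the *preceding* lot. In both cases, the support is within $r_k$ of the leader.

By (12) and the disjointness of the leaders' supports, the first lots of period $t$ contribute at most $m_{it}$ to $\sum_k\xi_{ki}$. The later lots contribute at most $\sum_{\tau:\,t_\tau=t}v_\tau\chi_{i\tau}/C\le m_{it}$.

Split $\xi_{ki}$ among the active leases of depot $i$ in proportion to $y$. Then (10) holds for the vector $2y$. Apply Theorem 7, double all modules, and send each lot to the depot $i(k)$ of its module. This solution is feasible and satisfies (a).

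A shipment $\tau$ of lot $k$ has $r_k\le3r_\tau$. Its expected distance is at most $2r_\tau+2304\,r_k\le6914\,r_\tau$, which gives (b).

For (c), note that $d_{i(k)}\le\sum_i\xi_{ki}d_i+r_k+\delta(x_k,i(k))$. Sum over the lots and use $\sum_kr_k\le3\sum_\tau r_\tau$. $\square$

**Theorem 9.** *Under (A1) and (A2), $M_{\rm loc}$ admits an $\alpha$-rounding for an absolute constant $\alpha$.*

**Proof.** Let $(X,Y)$ solve $LP(M_{\rm loc})$. Make each customer $l$ a shipment of radius $r_l=2\sum_i\delta(i,l)X_{il}$. Its distribution is $(X_{il})_i$ conditioned on $\delta(i,l)\le r_l$, so $\chi_{il}\le2X_{il}$ by Markov's inequality. By (8), Proposition 8 applies with $y=2Y$ and $m_{it}=y(i,t)$. Parts (a) and (b) give $\alpha=14\,000$. $\square$

## 6. Rounding the path-based formulation

We now turn the customers of $M_{\rm dyn}$ into shipments, one for each small truck. A customer with many units needs a satellite with cheap batches, so it cannot simply go to the nearest open one. At the same time, we must limit the number of nearly empty trucks that make long trips.

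Fix an optimal solution $(X,Y,U,T,H)$ to $LP(M_{\rm dyn})$. Let $Z_f,Z_g,Z_d,Z_e,Z_c$ be the five terms of its cost (1), and put $\bar X_{il}=\sum_jX_{ijl}$.

**Proposition 10.** *Assume (A1)–(A3). In polynomial time, one can assign the customers to satellites and partition them into shipments. Each shipment $\tau$ consists of customers of one period assigned to one satellite $x_\tau$, with total volume $v_\tau\le R$, and:*

(a) *the batches cost at most $12Z_g$, and the trips to the customers cost at most $10Z_c$;*

(b) $\sum_\tau r_\tau\le12Z_c+96Z_e$;

(c) $\chi_{i\tau}\le12\sum_{l\in\tau}(v_l/v_\tau)\bar X_{il}$ *for all* $i,\tau$.

**Proof.** We treat one period and omit its index. The bounds then add over the periods.

View $(X_{ijl})_{i,j}$ as a probability distribution, with expectation $\mathbb E_l$. Put $r_l=2\mathbb E_l[c_{jl}]$, so that $\sum_lr_l=2Z_c$. The event $c_{jl}\le r_l$ has probability at least $1/2$. Conditionally on this event, let $a_l$ and $b_l$ be the smallest values at which the distribution function of $g_j$ reaches $1/3$ and $2/3$. Define
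$$S_l=\{j:\ c_{jl}\le r_l,\ g_j\le a_l\},\qquad S'_l=\{j:\ c_{jl}\le r_l,\ a_l\le g_j\le b_l\}.$$
Each of the events $j\in S_l$, $j\in S'_l$ and $g_j\ge b_l$ has probability at least $1/6$. In particular, $b_l\le6\mathbb E_l[g_j]$.

Take a median of $e_{ij}$ conditionally on $j\in S'_l$, and round it down to $\lambda_l\in\{0\}\cup\{2^s:s\in\mathbb Z\}$. Then
$$\Pr_l[j\in S'_l,\ e_{ij}\ge\lambda_l]\ge\tfrac1{12},\qquad\Pr_l[j\in S'_l,\ e_{ij}\le2\lambda_l]\ge\tfrac1{12}.\tag{13}$$
In particular, $\lambda_l\le12\mathbb E_l[e_{ij}]$.

(1) *Opening satellites.*

Scan the customers by nondecreasing $r_l$, and keep $l$ if $S_l$ is disjoint from the sets already kept. Open a cheapest satellite in each kept set. By (5), $\sum_{j\in S_l}U_j\ge1/6$, so the open satellites satisfy $\sum g_j\le6Z_g$.

Every $S_l$ meets a kept set $S_h$ with $r_h\le r_l$. The satellite $j(l)$ opened in $S_h$ is within $3r_l$ of $l$, and $g_{j(l)}\le a_l$.

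(2) *Forming groups.*

For each value $\lambda$, scan the customers with $\lambda_l=\lambda$ by nondecreasing $r_l$. Customer $l$ becomes the *head* of a new group if $S'_l$ is disjoint from $S'_h$ for all earlier heads $h$ with this value. Otherwise, it joins such a head $h$ with $S'_l\cap S'_h\ne\emptyset$. The whole group of $h$ is assigned to $j(h)$.

For $l$ in this group and $j'\in S'_l\cap S'_h$, we have
$$\delta(l,j(h))\le r_l+r_h+3r_h\le5r_l,\qquad g_{j(h)}\le a_h\le g_{j'}\le b_l.$$
The trips to the customers thus cost at most $10Z_c$. By (3), $\sum_ln_lb_l/Q\le6Z_g$. Rounding up the number of batches at the open satellites adds at most $6Z_g$. This proves (a).

By (5) and (13), the number of heads with value $\lambda$ is at most $12\sum_{(i,j):\,e_{ij}\ge\lambda}H_{ij}$. The powers of two not exceeding $e_{ij}$ sum to at most $2e_{ij}$. Hence
$$\sum_{\text{heads }h}\lambda_h\le24Z_e.\tag{14}$$

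(3) *Filling trucks.*

Within each group, start with one shipment per customer, and merge two shipments whenever their total volume is at most $R$. At most one shipment of the group ends with volume $R/2$ or less. The group therefore has at most $1+2\sum_lv_l/R$ shipments.

Let $\lambda_\tau$ be the value common to the customers of $\tau$. By (14) and (3),
$$\sum_\tau\lambda_\tau\le24Z_e+2\sum_l\frac{v_l}R\,12\,\mathbb E_l[e_{ij}]\le48Z_e.$$

For each customer $l$, take the distribution of the depot $i$ conditionally on the second event in (13). It is bounded by $12\bar X_{il}$. Its support is within $5r_l+r_l+2\lambda_l$ of the satellite to which $l$ is assigned.

Let $(\chi_{i\tau})_i$ be the volume-weighted average of these distributions over $l\in\tau$, and put $r_\tau=2\lambda_\tau+6\max_{l\in\tau}r_l$. Parts (b) and (c) follow. $\square$

**Theorem 11.** *Under (A1)–(A3), $M_{\rm dyn}$ admits an $\alpha$-rounding for an absolute constant $\alpha$. If $C=\infty$, the solution can also be required to satisfy the single-assignment rule.*

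**Proof.** Take the shipments of Proposition 10, and put $y=12Y$ and $m_{it}=12\min\{T_{it},Y(i,t)\}$. By part (c) of that proposition, the first condition of (12) follows from (6). The second follows from (4) and $P\le C$. Apply Proposition 8, and write
$$\Sigma=\sum_\tau r_\tau\le12Z_c+96Z_e.$$

The leases have expected price at most $8160Z_f$. One small truck per shipment suffices, so the small trucks have expected cost at most $7000\Sigma$.

The medium-size trucks cost at most
$$\sum_t\ \sum_{i\text{ used in }t}d_i\ +\ \sum_\tau\frac{v_\tau}P\,d_{i(\tau)}.\tag{15}$$
By (A3), $|d_i-d_{i'}|\le\delta(i,i')$. Proposition 8(c) then bounds the expectation of the first sum by $24Z_d+7000\Sigma$. For the second sum, use $v_\tau\le P$ and
$$d_{i(\tau)}\le\sum_i\chi_{i\tau}d_i+r_\tau+\delta(x_\tau,i(\tau)).$$
With Proposition 10(c) and (4), its expectation is at most $12Z_d+7001\Sigma$.

Adding the costs in Proposition 10(a), the expected total is at most
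$$8160Z_f+12Z_g+36Z_d+10Z_c+21\,001\,(12Z_c+96Z_e),$$
which is at most a constant times $Z(LP(M_{\rm dyn}))$.

Finally, let $C=\infty$. For each satellite and period, redirect all its shipments to the nearest of the depots that supply it. This adapts the exchange argument of [1]. No new depot is used and no distance $\delta(x_\tau,i(\tau))$ increases, so all the bounds above remain valid. $\square$

If the three kinds of trips have different positive costs per unit of distance, we can apply the theorem with the smallest of the three rates. The guarantee is then multiplied by the ratio of the largest rate to the smallest.

## 7. Summary of bound relationships

The following table collects the bounds on $Z(M)/Z(LP(M))$. Each upper bound holds for any number of periods and comes with a rounding algorithm.

| Model | Assumptions | Ratio |
|---|---|---|
| $M_{\rm loc}$ | (A1), $C=\infty$ | at most 18 |
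| $M_{\rm loc}$ | (A1), (A2) | $O(1)$ |
| $M_{\rm dyn}$ | (A1)–(A3) | $O(1)$ |
| $M_{\rm dyn}$ with single assignment | (A1)–(A3), $C=\infty$ | $O(1)$ |
| $M_{\rm loc}$ with site-dependent module sizes | (A1) | unbounded |

Only the last line remains to be proved. It contrasts with the single-period case, where site-dependent sizes still allow a constant gap when weights are proportional to demands [9].

We use a result of Pach and Tardos [21, Lemma 3.1 of the arXiv version]. For large $N$ and $r=\lceil(\log_2\log_2N)/5\rceil$, a uniformly random set of $N$ points in the unit square has the following property with high probability. Any subset that meets every rectangle $[u2^{-s},(u+1)2^{-s})\times[a,b]$ containing at least $r$ of the points, where $u$ and $s$ are nonnegative integers, has more than $N/2$ elements.

**Proposition 12.** *If $C$ is replaced in (8) by a site-dependent size $C_i$, there are instances satisfying (A1), with $N$ depots, for which $Z(M_{\rm loc})/Z(LP(M_{\rm loc}))=\Omega(\log\log N)$.*

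**Proof.** Take such a point set, with distinct coordinates, as the set of depots. Number the depots $1,\dots,N$ by increasing ordinate, and put $C_i=N^i$. Call $[u2^{-s},(u+1)2^{-s})\times\mathbb R$ a *strip of depth $s$*.

Create one customer $l$ for each set $D_l$ of at least $r$ depots cut out by one of the rectangles. Thus $D_l$ consists of the depots $i$ with $a_l\le i\le b_l$ in a strip of depth $s_l$. Let $K=N|L|$. The distance between two depots is $K^{-s}$, where $s$ is the largest depth of a strip containing both. This is an ultrametric.

Place $l$ at a depot of $D_l$, with weight $w_l=NK^{s_l-1}$ and volume $v_l=N^{a_l}$. Give each customer its own period, in nondecreasing order of $b_l$. Depot $i$ has one lease of price 1, active in the periods of the customers with $b_l\ge i$. These periods form an interval.

Set $Y=1/r$ on every lease, and spread each customer equally over $r$ depots of $D_l$. This fractional solution is feasible and costs at most $N/r+1$.

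Now consider an integer solution of cost less than $N$, and let depot $i$ serve customer $l$. This depot lies in the strip of $l$, since otherwise the assignment alone would cost at least $N$. Its lease is active, so $i\le b_l$. It has fewer than $N$ modules, so $i\ge a_l$. The depots in use therefore meet every $D_l$, and there are more than $N/2$ of them. Hence $Z(M_{\rm loc})>N/2$, and the ratio is $\Omega(r)$. $\square$

Trip costs cannot be allowed to vary arbitrarily over time either. Given a set cover instance, create one period with one customer for each element. For each set, create a depot with one lease of price 1 over the whole horizon. Let the trip from the hub be free when the set contains the element, and prohibitive otherwise, with all other costs zero. The resulting problem is set cover, which has no constant-factor approximation unless P = NP [22].

## 8. Conclusion

In a fixed metric, with one module size, an unlimited supply of modules and customers that fit in one module, multi-period facility location has a constant integrality gap and a constant-factor approximation for arbitrary lease prices. Under (A3), the same is true of the multi-period two-echelon problem. In both cases, the worst-case quality of the LP bound does not depend on the length of the horizon.

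Several questions remain open. The constants with capacities are far too large to predict computational performance, and much smaller ones may hold. We do not know whether a constant guarantee survives a limit on the number of modules per site, or the single-assignment rule when modules are finite. It would also be useful to allow long-term contracts for the satellites as well as for the depots.
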